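# Existence of power divergence projections as a function of the index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a probability measure $P$ and a set $M_g$ of signed measures defined by finitely many bounded linear constraints. We ask for which indices $\gamma$ the power divergence projection of $P$ on $M_g$ exists. With one constraint, these indices form a half-line or the whole line. With two or more, the sets that occur are exactly the $G_\delta$ sets containing a half-line $]\gamma_0,+\infty[$ with $\gamma_0<1$. This follows from a characterization of the mass lost by minimizing sequences: up to two simple restrictions, it is an arbitrary upper semi-continuous function of $\gamma$. We also show that, for two divergences with the same domain, existence of projections for the first implies existence for the second only if they are proportional or the second is superlinear.

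*Key words:* Minimum Divergences; Power Divergences; Moment Problem; Empirical Likelihood; Singular Solutions.

**Contents.** 1. Introduction and notation. 2. Minimizing sequences and the lost mass. 3. Characterization of the lost mass functions. 4. Comparison of two $\phi$-divergences. 5. Applications to the existence of power projections.

## 1. Introduction and notation

Let $P$ be a probability measure (p.m.) on $(\mathcal X,\mathcal B)$, and let $\mathcal M(P)$ be the space of finite signed measures absolutely continuous with respect to $P$. A *generator* is a closed convex function $\varphi:\mathbb R\to[0,+\infty]$ with $\varphi(1)=0$, whose domain has interior $]a_\varphi,b_\varphi[$ containing $1$. All generators below are differentiable and strictly convex on this interval. The associated divergence is
$$\phi(Q,P):=\int\varphi\Big(\frac{dQ}{dP}\Big)\,dP,\qquad Q\in\mathcal M(P).$$
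The power divergences $\phi_\gamma$ of Cressie and Read (1984) correspond to
$$\varphi_\gamma(t):=\frac{t^\gamma-\gamma t+\gamma-1}{\gamma(\gamma-1)},\qquad t>0,$$
with the limiting expressions at $\gamma=0$ and $\gamma=1$. We put $\varphi_\gamma=+\infty$ on $]-\infty,0[$, unless the formula is convex on $\mathbb R$. The indices $0$, $1/2$ and $1$ give the modified Kullback–Leibler divergence $KL_m$ (used in empirical likelihood), the Hellinger divergence and the Kullback–Leibler divergence $KL$.

Given a **bounded** measurable map $g=(g_1,\dots,g_l):\mathcal X\to\mathbb R^l$, set
$$M_g:=\Big\{Q\in\mathcal M(P):\ Q(\mathcal X)=1,\ \int g\,dQ=0\Big\},\qquad \phi(M_g,P):=\inf_{Q\in M_g}\phi(Q,P).$$
A measure attaining the infimum is a *projection* of $P$ on $M_g$. The pair $(P,g)$ is *qualified* for $\varphi$ if $1,g_1,\dots,g_l$ are linearly independent modulo $P$, and $M_g$ contains a measure whose density takes its values in a compact subinterval of $]a_\varphi,b_\varphi[$.

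Write $\mu$ for the law of $g$ and $K$ for the convex hull of its support. When $]a_\varphi,b_\varphi[=]0,+\infty[$, qualification is equivalent to
$$0\in\operatorname{int}K.\tag{1.1}$$
Indeed, qualification forces $\theta\cdot g$ to take positive values for each $\theta\ne0$. Conversely, the means of $g$ under densities bounded away from $0$ and $\infty$ form a dense convex subset of $K$, which therefore contains $\operatorname{int}K$. A bounded pair satisfying (1.1) is called a *problem with $l$ constraints*.

We use the following result, which is Theorem 2.5 of Broniatowski and Keziou (2006) applied to $M_g$.

**Theorem 1.1.** *If $g$ is bounded, $\phi(M_g,P)<\infty$ and $\varphi(t)/|t|\to+\infty$ as $|t|\to\infty$, then the projection of $P$ on $M_g$ exists.*

Hence, for every problem, the *existence set*
$$E(P,g):=\{\gamma\in\mathbb R:\ \text{the }\phi_\gamma\text{-projection of }P\text{ on }M_g\text{ exists}\}$$
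contains $[1,+\infty[$. Broniatowski and Keziou point out that this theorem, like the dual construction of Borwein and Lewis (1991), does not cover $KL_m$ or Hellinger without further conditions.

For one fixed divergence the obstruction is well understood. Borwein and Lewis (1993) and Csiszár, Gamboa and Gassiat (1999) describe the singular part which the solution may acquire. Csiszár and Matúš (2012, Lemma 4.10 and Theorem 4.17) give a necessary and sufficient condition for existence in terms of the dual solution, and identify the limit of minimizing sequences. The same loss of mass appears in utility maximization; see Kramkov and Schachermayer (1999) and Nutz (2012).

The usual way to exclude a singular part is to require certain integrals to diverge on the boundary of the dual domain. Such a condition persists when $\gamma$ increases, and Zhu and Zorzi (2023) enforce it on the torus by choosing the exponent according to the dimension. This suggests that existence becomes easier as $\gamma$ increases. Bec, Le Corre and Garivier (2026) compare divergences under moment constraints for a different property, that of moment matching. We know of no earlier study of which sets $E(P,g)$ occur.

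This paper determines these sets. Monotonicity holds for $l=1$ and fails for $l\ge2$, where $E(P,g)$ can be any $G_\delta$ set containing a half-line that starts below $1$. For instance, there is a problem with two constraints whose projection of index $\gamma\le0$ exists if and only if $\gamma$ is irrational. There is none for which it exists if and only if $\gamma$ is rational. Unbounded constraints are not treated.

Section 2 defines the lost mass and computes it for a fixed index. Section 3 characterizes it as a function of the index and contains the main result, Theorem 3.2. Section 4 compares two general divergences. Section 5 derives the description of $E(P,g)$ and gives an explicit example.

## 2. Minimizing sequences and the lost mass

This section concerns one divergence at a time. Its two statements are versions of results in Borwein and Lewis (1993), Csiszár, Gamboa and Gassiat (1999) and Csiszár and Matúš (2012). We prove them in the form needed later.

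**Lemma 2.1.** *Let $(P,g)$ be qualified for $\varphi$, and assume $\beta:=\lim_{t\to+\infty}\varphi(t)/t<\infty$. Let $q\in L_1(P)$ take values in $]a_\varphi,+\infty[$, with $\varphi'(q)=L(g)$ for an affine function $L$. Suppose that $m\ge0$ and $y\in K$ satisfy*
$$\int q\,dP+m=1,\qquad\int gq\,dP+my=0,\qquad m\,(L(y)-\beta)=0.$$
*Then the densities of every minimizing sequence in $M_g$ converge to $q$ in $P$-probability, and the projection exists if and only if $m=0$.*

**Proof of Lemma 2.1.** Since $0\le\varphi(q)\le L(g)(q-1)$, the number $d:=\int\varphi(q)\,dP+m\beta$ is finite. If $Q'\in M_g$ has density $q'$, then $\int L(g)(q'-q)\,dP=m\beta$. Therefore
$$\phi(Q',P)=d+\int\big[\varphi(q')-\varphi(q)-\varphi'(q)(q'-q)\big]\,dP\ \ge\ d.\tag{2.1}$$

Let $v(c)$ be the infimum of $\phi(Q,P)$ under $Q(\mathcal X)=1$ and $\int g\,dQ=c$. This function is convex. It is finite near $0$, because the density in the qualification condition can be perturbed by small affine functions of $g$. So $v$ is continuous at $0$.

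As $y\in K$, there are probability densities $h_n$ with $\int gh_n\,dP\to y$. The densities $q+mh_n$ have total mass one and moments tending to $0$, and $\varphi(q+mh_n)\le\varphi(q)+\beta mh_n$. Hence $v(0)=d$.

Along a minimizing sequence the integral in (2.1) thus tends to $0$. By strict convexity, every subsequence of the densities has a further subsequence converging to $q$ almost everywhere. Also by (2.1), a projection exists if and only if $q\,dP\in M_g$, that is, $m=0$. ∎

We now consider power divergences with $\gamma<1$, and use the parameter
$$s:=\frac1{1-\gamma}\in\ ]0,+\infty[,$$
which increases with $\gamma$. Then $\varphi_\gamma'(t)=s(1-t^{-1/s})$ and $\beta=s$.

By (1.1), the polar set $\Theta:=\{\theta:\theta\cdot x\le1\text{ for all }x\in K\}$ is compact and contains $0$ in its interior, and its polar is $K$. For $\theta\in\Theta$ put $u(x):=1-\theta\cdot x$ and
$$I:=\int u^{-s}\,d\mu,\qquad J:=\int u^{1-s}\,d\mu,\qquad V:=\int x\,u^{-s}\,d\mu.$$
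The last two are used only when $I<\infty$, and then $\theta\cdot V=I-J$. We use the same notation when $\mu$ is any finite positive measure.

Let $U$ be an upper bound for $u$. For $0\le s\le S$ and $0<\varepsilon\le1$,
$$u^{1-s}\le\varepsilon u^{-s}+U\varepsilon^{-S}.\tag{2.2}$$
Taking $\varepsilon=1/2$ gives
$$I\le J,\ \ I<\infty\quad\Longrightarrow\quad I\le2^{S+1}U\mu(\mathbb R^l).\tag{2.3}$$
Finally, define $f_s(u):=\int_u^1t^{-s}\,dt$ and $F_s(\theta):=\int f_s(1-\theta\cdot x)\,d\mu(x)$.

**Proposition 2.2.** *Let $(P,g)$ be a problem and $\gamma<1$.*

1. *Suppose that $\theta\in\Theta$ satisfies*
$$I<\infty,\qquad V=-ry\ \text{ for some } r\ge0,\ y\in K\text{ with } r(1-\theta\cdot y)=0.\tag{2.4}$$
*Then $J-I=r$, and the densities of every minimizing sequence converge in $P$-probability to $q_\gamma:=u(g)^{-s}/J$. The projection exists if and only if $I=J$.*
2. *The function $F_s$ has a unique minimizer $\theta_s$ on $\Theta$, and $\theta_s$ satisfies (2.4). If $\theta_s\in\operatorname{int}\Theta$, then $I=J$.*

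**Proof of Proposition 2.2.** (1) We have $J-I=-\theta\cdot V=r$. Apply Lemma 2.1 with $m=r/J$ and $L(x)=s\big(1-J^{1/s}u(x)\big)$.

(2) The function $F_s$ is lower semi-continuous by Fatou's lemma. It is strictly convex where finite, by (1.1), and $F_s(0)=0$. So $\theta_s$ exists and is unique.

The convex function $t\mapsto F_s(t\theta_s)$ is nonincreasing on $[0,1]$. For $0<t<1$ its derivative is $(I-J)/t$, evaluated at $t\theta_s$. By (2.3) and Fatou's lemma, $I<\infty$ at $\theta_s$.

On the first half of a segment from $\theta_s$ to $\theta'\in\Theta$, the function $u$ is at least half its initial value. We may therefore differentiate under the integral, which gives
$$V\cdot(\theta'-\theta_s)\ge0\qquad\text{for all }\theta'\in\Theta.$$
If $\theta_s$ is interior, this forces $V=0$. If $V=0$, take $r=0$ and $y=0$. Otherwise $r:=-V\cdot\theta_s=\max_{\theta'\in\Theta}(-V\cdot\theta')$ is positive, and $y:=-V/r$ belongs to the polar of $\Theta$ and satisfies $\theta_s\cdot y=1$. ∎

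**Definition 2.1.** The *lost mass function* of the problem $(P,g)$ is
$$m(\gamma):=1-\int q_\gamma\,dP,\qquad\gamma<1.$$

Thus $m(\gamma)=1-I/J$ at any point satisfying (2.4), and $\gamma\in E(P,g)$ if and only if $m(\gamma)=0$. The function $m$ depends only on $\mu$.

## 3. Characterization of the lost mass functions

We first treat a single constraint, where an elementary argument gives monotonicity. We then turn to the general case.

### 3.1. One constraint

**Proposition 3.1.** *If $l=1$, then $m$ is nonincreasing.*

**Proof of Proposition 3.1.** If $\int x\,d\mu=0$, then $m=0$. Otherwise rescale $g$ so that $\int x\,d\mu<0$ and $\max K=1$. Then $F_s'(0)<0$, so $0<\theta_s\le1=\max\Theta$.

Let $\rho(s)$ be the value of $I/J$ at $\theta=1$, with $\rho(s):=+\infty$ if $I=\infty$. If $\rho(s)\le1$, then (2.4) holds with $\theta=y=1$. If $\rho(s)>1$, then $\theta_s\neq1$, so $\theta_s$ is interior. In both cases $m(\gamma)=(1-\rho(s))_+$.

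Now $1/\rho(s)$ is the mean of $u=1-x$ under the p.m. proportional to $u^{-s}\mu$. Increasing $s$ reweights this p.m. by a decreasing function of $u$, which cannot increase the mean. Moreover, $I=\infty$ persists when $s$ increases. So $\rho$ is nondecreasing. ∎

### 3.2. Two or more constraints

**Theorem 3.2.** *Let $l\ge2$. A function $m:\ ]-\infty,1[\ \to[0,1]$ is the lost mass function of a problem with $l$ constraints if and only if*

1. *$m$ is upper semi-continuous;*
2. *$\sup m<1$;*
3. *$m$ vanishes on $]\gamma_0,1[$ for some $\gamma_0<1$.*

*The three conditions are also necessary when $l=1$.*

For sufficiency, we construct $\mu$ and $\Theta$ together, so that a point satisfying (2.4) moves along $\partial\Theta$ as $s$ increases. At each step, $\partial\Theta$ is made almost polygonal and one very light atom is added for each edge. Near its edge, an atom raises $I$ by a chosen amount while having almost no effect on $J$ or on the moving point. Each step closes a fixed fraction of the remaining gap to the target, as in the classical proof of Tietze's extension theorem.

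Fix $S>0$ and take $l=2$. Given a function $k$ on $[-2,2]$ and a finitely supported positive measure $\mu$ on $\mathbb R^2$, put
$$u(a,x):=1-ax_1-k(a)x_2.$$
We regard $I$, $J$ and $V=(V_1,V_2)$, evaluated at $\theta=(a,k(a))$, as functions of $(s,a)$. Define
$$W:=I/J,\qquad T:=V_1+k'(a)V_2,\qquad y(a):=\frac{(-k'(a),1)}{k(a)-ak'(a)}.$$

**Definition 3.1.** The triple $(k,\mu,\alpha)$ is *admissible* if

- $k\in C^2([-2,2])$, with $k>1$ and $k''<0$;
- $\alpha\in C^1([0,S])$, with $|\alpha|<1$ and $\alpha'>0$;
- at each point $(s,\alpha(s))$ we have $u>0$ on $\operatorname{supp}\mu$, $T=0$ and $W<1$.

For such a triple, $I(s)$, $J(s)$, $V(s)$ and $W(s)$ denote the values at $(s,\alpha(s))$.

Concavity gives $k(a)-ak'(a)\ge k(0)>0$. Consequently, at any point $(s,a)$ where $u>0$ on $\operatorname{supp}\mu$, $T=0$ and $W<1$,
$$V=-(J-I)\,y(a),\qquad \partial_aT=k''V_2+s\int(x_1+k'x_2)^2u^{-s-1}\,d\mu>0.\tag{3.1}$$
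The first identity follows from $T=0$ and $\theta\cdot V=I-J$. It shows that $V_2<0$, which gives the inequality.

The next two Lemmas provide the start and the step of the construction.

**Lemma 3.3.** *For each $w_0\in\,]0,1]$ there is an admissible triple with $W(s)<w_0$ on $[0,S]$ and $\operatorname{supp}\mu=\{(0,-1),(1/2,0),(-1/2,0)\}$.*

**Proof of Lemma 3.3.** Take $k(a)=H-a^2$ with $H>5+1/w_0$, and
$$\mu=\delta_{(0,-1)}+2\tau\,\delta_{(1/2,0)}+4\tau\,\delta_{(-1/2,0)}.$$
Then
$$T=2a(1+k(a))^{-s}+\tau\big[(1-a/2)^{-s}-2(1+a/2)^{-s}\big].$$
For $\tau=0$, the point $a=0$ is a simple zero for every $s$. The implicit function theorem gives a zero $\alpha(s)=\frac\tau2(1+H)^s+O(\tau^2)$, where the error is measured in $C^1([0,S])$. So $\alpha'>0$ for small $\tau>0$. Finally, $W(s)\to1/(1+H)<w_0$ uniformly as $\tau\to0$. ∎

**Lemma 3.4.** *Let $(k,\mu,\alpha)$ be admissible, let $\omega$ be continuous with $W(s)<\omega(s)\le1$ on $[0,S]$, and let $0<\varepsilon<\min(1,S)$. Put $\kappa:=2^{-S-3}$. There are a positive measure $\nu$ and an admissible triple $(\tilde k,\mu+\nu,\tilde\alpha)$, whose associated quantities carry a tilde, such that:*

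*(a) $\|\tilde k-k\|_\infty+\|\tilde k'-k'\|_\infty+\|\tilde\alpha-\alpha\|_\infty+\nu(\mathbb R^2)\le\varepsilon$;*

*(b) $\tilde W(s)<\omega(s)$ on $[0,S]$, and $\tilde W(s)\ge W(s)+\kappa\,(\omega(s)-W(s))$ on $[\varepsilon,S]$;*

*(c) there is a function $p$ with $\tilde k<p\le k$ on $[-2,2]$ such that, for $|a|\le2$, the inequality $b\le p(a)$ holds if and only if $ax_1+bx_2\le1$ for all $x\in\operatorname{supp}\nu$;*

*(d) for all $|a|\le2$, $\tilde u(a,\cdot)>0$ on $\operatorname{supp}\nu$ and $\int\tilde u(a,x)^{-S-\varepsilon}\,d\nu(x)\ge1/\varepsilon$.*

**Proof of Lemma 3.4.** Let $N$ be a large integer and $\eta:=e^{-\sqrt N}$. The positive constants $c,C$ and the symbols $O,o$ may depend on the data of the Lemma. They are uniform in $s$, $a$ and the indices $i,j$ as $N\to\infty$.

*Step 1: the new curve.* For $-2N\le j<2N$, let $A_j:=[j/N,(j+1)/N]$, and let $L_j$ be the affine function equal to $k$ at the endpoints of $A_j$. The function $p:=\min_jL_j$ is concave on $\mathbb R$, equals $L_i$ on $A_i$, and satisfies $p\le k$ on $[-2,2]$. Since $0$ is a grid point, $1<k(0)\le L_j(0)\le C$.

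Let $\zeta$ be a smooth probability density supported in $[-\eta^2,\eta^2]$, and set
$$\tilde k(a):=(p*\zeta)(a)-\eta\Big(\frac54+\frac{a^2}8\Big).$$
As $|p*\zeta-p|\le C\eta^2$, for large $N$ we have on $[-2,2]$
$$\tilde k>1,\qquad\tilde k''<0,\qquad\eta\le p-\tilde k\le2\eta,\qquad|\tilde k-k|+|\tilde k'-k'|\le C/N.\tag{3.2}$$

*Step 2: the new atoms.* Put
$$x^j:=\frac{(-L_j',1)}{L_j(0)},\qquad\eta_j:=\frac{\eta}{L_j(0)},\qquad u_j(a):=\tilde u(a,x^j)=\frac{L_j(a)-\tilde k(a)}{L_j(0)}.$$
The inequality $ax_1^j+bx_2^j\le1$ is the same as $b\le L_j(a)$. So (c) holds for any $\nu$ whose support is $\{x^j\}$.

Let $a\in A_i$. Call $j$ *near* if $|j-i|\le1$, and *far* otherwise. Then
$$\begin{aligned}&u_j(a)\ge\eta_j\ \text{ for all }j,\qquad u_i(a)\le2\eta_i,\\&u_j(a)+|\tilde k'(a)-L_j'|\le C/N\ \text{ for near }j,\\&c/N^2\le u_j(a)\le C\ \text{ for far }j.\end{aligned}\tag{3.3}$$
The first two lines follow from (3.2). The last follows from $\tilde k\le k$ and the interpolation formula
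$$L_j(a)-k(a)=-\tfrac12k''(\xi)\Big(a-\frac jN\Big)\Big(a-\frac{j+1}N\Big),\qquad\text{for some }\xi\in[-2,2].$$

Choose a continuous function $\chi:[0,S]\to[0,1]$, equal to $0$ on $[0,\varepsilon/2]$ and to $1$ on $[\varepsilon,S]$. Put
$$h(s):=\tfrac14\,\chi(s)\,\big(\omega(s)-W(s)\big)\,J(s).$$
Let $t_j\in[0,S]$ be such that $\alpha(t_j)$ is the point of $\alpha([0,S])$ nearest to $j/N$. Define
$$\nu:=\sum_j\nu_j\,\delta_{x^j},\qquad\nu_j:=h(t_j)\,\eta_j^{t_j}+N^{-1}\eta_j^S.$$
Since $h$ vanishes on $[0,\varepsilon/2]$, we have $\nu_j\le C\eta^{\varepsilon/2}$. In particular $\nu(\mathbb R^2)\to0$. For $a\in A_i$, (3.3) gives
$$\nu_i\,u_i(a)^{-S-\varepsilon}\ge2^{-S-1}N^{-1}e^{\varepsilon\sqrt N}\longrightarrow\infty.$$
This proves (d).

*Step 3: estimates near the graph of $\alpha$.* Consider the set
$$\mathcal N:=\{(s,a):\ 0\le s\le S,\ |a-\alpha(s)|\le N^{-3/4}\}.$$
Let $(s,a)\in\mathcal N$ with $a\in A_i$. We estimate the contribution of each atom to $\tilde I$, $\tilde J$, $\tilde T$ and $\partial_s\tilde T$.

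For the atoms of $\mu$ we have $u\ge c$ on $\mathcal N$ when $N$ is large. By (3.2), $\tilde u\ge c/2$ there, and replacing $k$ by $\tilde k$ changes their contribution to each of the four quantities by $O(1/N)$.

By (3.3), the far atoms contribute in total $O(N^{2S+2}\eta^{\varepsilon/2})=O(1/N)$ to each quantity.

If $j$ is near, then $|\alpha(t_j)-\alpha(s)|\le|j/N-\alpha(s)|\le CN^{-3/4}$. Since $\alpha'\ge c$, it follows that $|t_j-s|\le CN^{-3/4}$. Since $|\log\eta_j|\le C\sqrt N$, we get $\eta_j^{t_j-s}=1+o(1)$. The contribution of $x^j$ to $\tilde I$ is therefore
$$\nu_j\,u_j^{-s}=(\eta_j/u_j)^s\,\big(h(s)+o(1)\big).$$
Here $(\eta_j/u_j)^s\le1$ for each of the at most three near atoms, and $(\eta_i/u_i)^s\ge2^{-S}$.

The contributions of $x^j$ to $\tilde J$, $\tilde T$ and $\partial_s\tilde T$ are obtained by multiplying this bounded number by, respectively,
$$u_j,\qquad\frac{\tilde k'(a)-L_j'}{L_j(0)},\qquad-\frac{\tilde k'(a)-L_j'}{L_j(0)}\,\log u_j.$$
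By (3.3), these factors are $O(1/N)$, $O(1/N)$ and $O(N^{-1/2})$.

Altogether, uniformly on $\mathcal N$,
$$\tilde T=T+O(1/N),\qquad\partial_s\tilde T=\partial_sT+o(1),\qquad\tilde J=J(s)+o(1),\tag{3.4}$$
$$2^{-S}h(s)-o(1)\le\tilde I-I(s)\le3h(s)+o(1).$$
The function $\omega(s)-W(s)$ has a positive minimum on $[0,S]$. By the definition of $h$, for large $N$ we therefore have, throughout $\mathcal N$,
$$\tilde W<\omega(s),\qquad\text{and}\qquad\tilde W\ge W(s)+\kappa\,(\omega(s)-W(s))\ \text{ if }s\ge\varepsilon.\tag{3.5}$$

*Step 4: the new function $\tilde\alpha$.* On the graph of $\alpha$, (3.1) gives $\partial_aT>0$, and hence $\partial_sT=-\alpha'\,\partial_aT<0$. So $\partial_aT\ge c$ and $\partial_sT\le-c$ on $\mathcal N$ for large $N$. In particular,
$$\pm T\big(s,\alpha(s)\pm N^{-3/4}\big)\ge cN^{-3/4}.$$
By (3.4), $\tilde T$ has the same signs at these two points, so $\tilde T(s,\cdot)$ vanishes between them.

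By (3.5), $\tilde W<1$ on $\mathcal N$. So (3.1), applied to $(\tilde k,\mu+\nu)$, shows that $\partial_a\tilde T>0$ at every such zero. There is thus exactly one zero $\tilde\alpha(s)$. By the implicit function theorem and (3.4), $\tilde\alpha$ is $C^1$ and $\tilde\alpha'=-\partial_s\tilde T/\partial_a\tilde T>0$.

For large $N$ we have $|\tilde\alpha|<1$, so the new triple is admissible, and (a) holds. Property (b) follows from (3.5). ∎

**Proof of Theorem 3.2.** *Necessity.* Let $l\ge1$ be arbitrary, and let $U$ bound $1-\theta\cdot x$ on $\Theta\times K$. Since $J\le UI$, we have $m\le1-1/U$. This is (2).

For $0\le z<1$ we have $(1-z)^{-s}\ge sz$, and for $z\le0$ we have $z(1-z)^{-s}\ge z$. So, whenever $I<\infty$,
$$I-J=\int(\theta\cdot x)\,u^{-s}\,d\mu\ \ge\ s\int(\theta\cdot x)_+^2\,d\mu-U.$$
By (1.1), the last integral has a positive minimum over $\theta\in\partial\Theta$. Since $I\le J$ at $\theta_s$, the point $\theta_s$ is interior for all large $s$. This gives (3).

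To prove (1), let $s_n\to s>0$, and let $\bar\theta$ be the limit of a subsequence of $(\theta_{s_n})$. Along this subsequence, for $0<t<1$, Fatou's lemma and minimality give
$$F_s(\bar\theta)\le\liminf F_{s_n}(\theta_{s_n})\le\lim F_{s_n}(t\theta_s)=F_s(t\theta_s)\le tF_s(\theta_s).$$
Letting $t\uparrow1$ shows that $\bar\theta=\theta_s$. Hence $\theta_{s_n}\to\theta_s$.

Write $u_n,I_n,J_n$ for the quantities at $(s_n,\theta_{s_n})$, and $u,I,J$ for those at $(s,\theta_s)$. The $I_n$ are bounded by (2.3), so the functions $u_n^{1-s_n}$ are uniformly integrable by (2.2). As $u>0$ almost everywhere, $J_n\to J>0$. Fatou's lemma gives $I\le\liminf I_n$. Thus $1-I/J$ is upper semi-continuous.

*Sufficiency for $l=2$.* Let $m$ satisfy (1)–(3). Choose $S$ such that $m(1-1/s)=0$ for $s>S$. Define
$$w(s):=1-m(1-1/s)\ \text{ for }0<s\le S,\qquad w(0):=w_0:=1-\sup m>0.$$
The function $w$ is lower semi-continuous on $[0,S]$. So the continuous functions
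$$\omega_n(s):=\inf_{0\le t\le S}\{w(t)+n|s-t|\},\qquad n\ge0,$$
increase pointwise to $w$, and $\omega_0=w_0$.

Take $(k_0,\mu_0,\alpha_0)$ from Lemma 3.3. Given $(k_n,\mu_n,\alpha_n)$ with $W_n(s)<\omega_n(s)$, apply Lemma 3.4 with $\omega_n$ and a number $\varepsilon_n$. This yields $(k_{n+1},\mu_{n+1}=\mu_n+\nu_n,\alpha_{n+1})$ with $W_{n+1}(s)<\omega_n(s)\le\omega_{n+1}(s)$.

We choose $\varepsilon_n$ after the $n$-th triple has been built. We require $\varepsilon_n\le\varepsilon_{n-1}/2$ for $n\ge1$. We also take $\varepsilon_n$ so small that any $k$ and $\alpha$ within uniform distance $2\varepsilon_n$ of $k_n$ and $\alpha_n$, with $|\alpha|\le1$, satisfy
$$\left|\frac{u(\alpha(s),x)}{u_n(\alpha_n(s),x)}-1\right|\le\frac1{n+2}\qquad(0\le s\le S,\ x\in\operatorname{supp}\mu_n),\tag{3.6}$$
$$u(a,x)\le2u_n(a,x)\qquad(|a|\le2,\ x\in\operatorname{supp}\nu_{n-1},\ n\ge1).\tag{3.7}$$
This is possible because the supports are finite and the values of $u_n$ involved are bounded away from $0$.

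By (a), $k_n\to k$ in $C^1$ and $\alpha_n\to\alpha$ uniformly, and $\mu_n$ increases to a finite measure $\mu$. The function $k$ is concave with $k\ge1$, and the limits satisfy (3.6) and (3.7) for every $n$. By (c) and the position of the three atoms of $\mu_0$, the polar of $\operatorname{supp}\mu$ is
$$\Theta=\{(a,b):\ |a|\le2,\ -1\le b\le k(a)\}.$$
This set contains the unit disc, so $\mu$ is supported in the unit disc. It is bounded, so (1.1) holds.

Let $P$ be $\mu$ normalized to total mass one, and let $g$ be the identity on its support. Normalization affects neither (2.4) nor $I/J$. We compute the lost mass of this problem.

Fix $0<s\le S$ and put $e_n:=w(s)-W_n(s)\ge0$. As soon as $\varepsilon_n\le s$, property (b) gives
$$e_{n+1}\le(1-\kappa)\,e_n+\kappa\,\big(w(s)-\omega_n(s)\big).$$
Hence $W_n(s)\to w(s)$.

Let $\theta:=(\alpha(s),k(\alpha(s)))\in\Theta$. The numbers $I_n(s)$ are bounded, by (2.3). By (3.6), the integrals $I,J,V$ computed at $\theta$ with the measure $\mu_n$ differ from $I_n(s),J_n(s),V_n(s)$ by $O(1/n)$. Monotone convergence for $I$, and then dominated convergence for $J$ and $V$, show that the integrals at $\theta$ with the measure $\mu$ are
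$$I=\lim I_n(s)<\infty,\qquad J=\lim J_n(s)>0,\qquad V=\lim V_n(s).$$
Thus $I/J=w(s)\le1$. Passing to the limit in (3.1) gives $V=-(J-I)\,y$ with $y:=y(\alpha(s))$.

We have $\theta\cdot y=1$. Since $k$ lies below its tangents, $\theta'\cdot y\le1$ for all $\theta'\in\Theta$, so $y\in K$. Therefore (2.4) holds, and the lost mass is $1-w(s)$, as required.

Now fix $s>S$. We claim that $I=\infty$ at every point of $\partial\Theta$. On the sides $a=\pm2$ and $b=-1$, the function $u$ vanishes at an atom of $\mu_0$. At a point $(a,k(a))$, property (d) and (3.7) give
$$\int u(a,x)^{-S-\varepsilon_n}\,d\mu(x)\ge2^{-S-1}/\varepsilon_n\longrightarrow\infty,$$
while $u^{-S-\varepsilon_n}\le1+u^{-s}$ for large $n$. This proves the claim. By Proposition 2.2, $\theta_s$ is interior and the lost mass is $0$.

*Sufficiency for $l>2$.* Add $l-2$ independent coordinates, each uniform on $\{-1,1\}$, to the problem just constructed. If $\theta$ and $y$ are completed by zeros, (2.4) remains true with the same $I$ and $J$. ∎

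**Remark 3.1.** The law $\mu$ constructed above is discrete. Since $m$ depends only on the law of $g$, the reference measure $P$ in Theorem 3.2 can instead be any prescribed nonatomic p.m., with $g$ chosen to have this law.

## 4. Comparison of two $\phi$-divergences

By Theorem 3.2, existence for one index never implies existence for a different index below $1$. This section extends that conclusion to general generators, including those which are finite on negative densities.

**Theorem 4.1.** *Let $\varphi$ and $\psi$ be generators whose domains have the same interior $D$. The following are equivalent.*

1. *For every bounded qualified pair $(P,g)$, if the projection for $\varphi$ exists, then so does the projection for $\psi$.*
2. *The same holds for pairs with $l=2$.*
3. *Either $\psi(t)/|t|\to+\infty$ as $|t|\to\infty$, or $\psi$ is a positive multiple of $\varphi$.*

**Proof of Theorem 4.1.** By Theorem 1.1, (3) implies (1), and (1) clearly implies (2). Suppose that (3) fails.

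The map $Q\mapsto2P-Q$ sends $M_g$ onto $M_{g-2\int g\,dP}$ and replaces a generator by its reflection about $t=1$. We may therefore assume that $\beta:=\lim_{t\to+\infty}\psi(t)/t<\infty$. Then $D\supset[1,+\infty[$.

On the open rectangle $Z:=\varphi'(D)\times\psi'(D)$ define
$$q_\varphi(z):=(\varphi')^{-1}(z_1),\qquad q_\psi(z):=(\psi')^{-1}(z_2),$$
$$G(z):=\big(q_\varphi-1,\ \ q_\varphi-q_\psi,\ \ (q_\varphi-q_\psi)\,z\big)\in\mathbb R^4.$$
We claim that the convex cone generated by $G(Z)$ is $\mathbb R^4$. If not, there are a constant $c$ and an affine function $L$, not both zero, such that
$$c\,(q_\varphi-1)+(q_\varphi-q_\psi)\,L(z)\ge0\qquad\text{on }Z.$$
At $z=(\varphi'(t),\psi'(t))$ this reads $c(t-1)\ge0$ for all $t\in D$, so $c=0$. The difference $q_\varphi-q_\psi$ changes sign when $z_1$ crosses such a point, so $L(\varphi'(t),\psi'(t))=0$ for all $t\in D$. Taking $t=1$ gives $L(0)=0$. Since $L\ne0$, the derivatives $\varphi'$ and $\psi'$ are proportional, which contradicts the failure of (3). This proves the claim.

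Let
$$\nu:=\delta_{(\varphi'(2),0)}+\sum_{n\ge1}2^{-n}\,\delta_{(0,\psi'(n))}.$$
Its support is bounded, is not contained in a line, and contains the limit point $y:=(0,\beta)$. The functions $q_\psi$ and $G$ are $\nu$-integrable. By the claim, there is a finitely supported positive measure $\nu'$ on $Z$ with $\int G\,d(\nu+\nu')=(0,1,y)$. Normalizing $\nu+\nu'$ gives a p.m. $P$ and a number $m>0$ such that
$$\int q_\varphi\,dP=1,\qquad\int q_\psi\,dP+m=1,\qquad\int zq_\psi\,dP+my=\int zq_\varphi\,dP=:\bar z.$$

Put $g(z):=z-\bar z$ on the set of atoms of $P$. The measure $q_\varphi\,dP$ belongs to $M_g$, and its density takes finitely many values, all in $D$. So $(P,g)$ is qualified. Since $\varphi'(q_\varphi)=z_1$ is affine in $g$, the tangent inequality for $\varphi$ shows that $q_\varphi\,dP$ is the projection for $\varphi$.

On the other hand, Lemma 2.1 applies to $\psi$ with the density $q_\psi$, the function $L(x)=x_2+\bar z_2$, the point $y-\bar z\in K$ and the mass $m>0$. The projection for $\psi$ does not exist, so (2) fails. ∎

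## 5. Applications to the existence of power projections

We now answer the question raised in Section 1.

**Theorem 5.1.**

1. *If $l=1$, then $E(P,g)$ is $\mathbb R$ or a half-line, open or closed, extending to $+\infty$ from some $\gamma_0<1$.*
2. *If $l\ge2$, a set $E\subset\mathbb R$ is the existence set of a problem with $l$ constraints if and only if $E$ is a $G_\delta$ set and contains $]\gamma_0,+\infty[$ for some $\gamma_0<1$.*

**Proof of Theorem 5.1.** By Theorem 1.1 and Proposition 2.2, $E(P,g)=\{m=0\}\cup[1,+\infty[$. Part (1) follows from Proposition 3.1 and condition (3) of Theorem 3.2.

For part (2), the set $\{m=0\}=\bigcap_n\{m<1/n\}$ is a $G_\delta$ because $m$ is upper semi-continuous. Condition (3) of Theorem 3.2 provides the half-line.

Conversely, write $\mathbb R\setminus E=\bigcup_{n\ge1}C_n$ with closed sets $C_n\subset\,]-\infty,\gamma_0]$. The function $m:=\sum_n2^{-n-1}\mathbf 1_{C_n}$ is a uniform limit of upper semi-continuous functions. It satisfies the three conditions of Theorem 3.2 and vanishes exactly on $E\,\cap\,]-\infty,1[$. ∎

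In particular, the trace of $E(P,g)$ on $]-\infty,0]$ can be the set of irrational numbers, a Cantor set, or the single point $0$. By Baire's theorem, its trace on a nonempty open interval is never the set of rational numbers of that interval.

Failure of monotonicity can also be checked by hand.

**Example 5.1.** Let $\nu$ be the image of the p.m. $3(1-t)^2\,dt$ on $[0,1]$ under $t\mapsto(0,t)$. Let $g$ be the identity on the support of
$$P:=\tfrac1{132}\Big(10\,\delta_{(7/8,\,1/2)}+80\,\delta_{(-7,-3)}+41\,\delta_{(0,-1/4)}+\nu\Big).$$
Condition (1.1) holds.

For $KL_m$, that is $s=1$, take $\theta=(1,0)\in\Theta$. Then
$$132\,V=80\big(\tfrac78,\tfrac12\big)+10\,(-7,-3)+41\big(0,-\tfrac14\big)+\big(0,\tfrac14\big)=(0,0),$$
so the projection exists.

For Hellinger, that is $s=2$, take $\theta=(0,1)\in\Theta$. Then $I<\infty$ and
$$132\,V=40\big(\tfrac78,\tfrac12\big)+5\,(-7,-3)+\tfrac{656}{25}\big(0,-\tfrac14\big)+\big(0,\tfrac32\big)=-\tfrac3{50}\,(0,1).$$
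So (2.4) holds with $y=(0,1)$ and $r>0$.

The $KL_m$-projection and the $KL$-projection therefore both exist, while the Hellinger projection, whose index lies between theirs, does not.

**Remark 5.1.** Read $g$ as the vector of excess returns in a one-period market. Then $1-\theta\cdot g$ is the terminal wealth of the portfolio $-\theta$, and $-f_s$ is the utility with constant relative risk aversion $s$. The optimal portfolio is $-\theta_s$. Its normalized marginal utility is the density of a martingale measure exactly when $V=0$. By Theorem 5.1, with two bounded risky assets, the risk aversions for which this happens can form any $G_\delta$ subset of $]0,+\infty[$ that contains a half-line, and no other set.
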